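# How Far Should an Upgrade Reach? Online Upgrading with Regret Independent of the Number of Resource Types

Claude

*Autonomous unpublished manuscript*

**Abstract.** A supplier sells $n$ types of resources, ordered by quality and list price, to requesters who arrive over $T$ periods and may pay a fee for a better type. Jaillet, Podimata, Vakhutinsky and Zhou (2024) allow upgrades to the next type and state a regret bound of $O(n\log T)$. We ask whether regret has to grow with $n$.

With one-step upgrades it does, and it can be linear in $T$. With upgrades to any better type it does not. Under regularity conditions on demand, a polynomial-time menu mechanism has regret $\widetilde O(T^{1/3})$ against the optimal offline auction, for every $n$ and every inventory vector. The exponent is optimal: when every arrival rate is $\Omega(1/n)$, the minimax regret is $\widetilde\Theta(\min\{n,T^{1/3}\})$. When all upgrades are free, the same mechanism has regret $O(\log^3T)$, again for every $n$.

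## 1 Introduction

Hotel rooms, cruise cabins, rental cars and computing instances come in grades, and a better grade can stand in for a worse one. Upgrades let a supplier use this order to correct a mismatch between fixed inventory and random demand. Jaillet, Podimata, Vakhutinsky and Zhou (2024), henceforth JPVZ, study upgrades that are sold for a dynamically chosen fee. Their supplier controls both admission and price.

JPVZ handle $n$ types by splitting the ladder into $n-1$ adjacent pairs and adding up the regrets. They then treat $n$ as a constant, as most regret analyses in revenue management do. A bound of this form gives no information about a finely graded inventory with few units of each type. Yet such an inventory is exactly where mismatches are most frequent. We show that the cost of having many types is governed by how far an upgrade may reach.

### 1.1 Our Contributions and Techniques

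**Model.** We keep the ordered types, fixed list prices and stochastic arrivals of JPVZ, and let the supplier offer any better type. A requester will pay a private fraction of the difference in list prices. Our benchmark is the optimal auction run after all requesters have arrived. It bounds the revenue of every online mechanism, including the one-step mechanisms of JPVZ. Section 2 gives the details.

**Upgrading Mechanism for Many Types.** Our mechanism, MenuUp, prices each unit at its expected marginal value in hindsight and converts these prices into a menu of fees.

**Theorem 1 (Informal).** *Suppose that upgrade revenue curves are smooth and strongly concave, and that demand does not thin out anywhere on the price ladder. The best achievable regret, in the worst case over $n$ and over inventories, is as follows.*

| Upgrades allowed | Regret against hindsight with the same upgrades |
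|---|---|
| to the next type | $\Theta(T)$ |
| to any better type, for a fee | $\widetilde\Theta(T^{1/3})$ |
| to any better type, free | $O(\log^3 T)$ |

*If all arrival rates are $\Omega(1/n)$, the second row refines to $\widetilde\Theta(\min\{n,T^{1/3}\})$.*

We assume nothing about the fluid solution. It may be degenerate, and each type may have a single unit.

**Techniques.** Bid prices increase with quality, so estimating them resembles isotonic regression, whose squared error from $t$ samples is of order $t^{-2/3}$ (Groeneboom and Jongbloed 2014). This suggests the rate $T^{1/3}$. The obstacle is that hindsight prices need not concentrate. The ladder breaks into random blocks that no upgrade crosses, and the prices of a whole block can move by a constant between two typical samples.

We separate each price into a block level and a within-block part, and minimize over the block levels exactly. The remaining *reduced loss* has the isotonic rate. We then modify the fluid plan so that it avoids every block boundary that a typical sample could create. There may be very many such boundaries. A telescoping argument and a covering argument show that all of them can be avoided at once, at nearly the same rate.

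### 1.2 Related Work

**Regret in Revenue Management.** Constant or polylogarithmic regret is known for admission control (Vera and Banerjee 2021), pricing (Jasin 2014, Wang and Wang 2022), continuous rewards (Lueker 1998, Bray 2019, Jiang et al. 2022) and logit choice (Li et al. 2026). The constants depend on a fixed set of resources.

Our algorithmic template comes from this literature. Averaging hindsight prices goes back to Talluri and van Ryzin (1999), and MenuUp is the RAMS policy of Besbes et al. (2022) applied to virtual values. Lemma 2 is a form of the compensated coupling of Vera and Banerjee. Our modifications of the fluid plan extend the "conservativeness with respect to gaps" that Besbes et al. developed for one resource. Our contribution is an analysis that is uniform in the number of resources, together with matching lower bounds.

**Upgrading Models.** Shumsky and Zhang (2009) study free one-step upgrades, and Yu et al. (2015) study free upgrades to any better type. Both describe the structure of optimal policies. Gallego and Stefanescu (2009) introduce upsells, and Ahmadi-Javid and Mohammadi (2026) find optimal competitive ratios for free upgrades under adversarial arrivals. JPVZ is the closest work. We know of no earlier regret bound for upgrading that is $o(\sqrt T)$ uniformly in $n$.

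**Many Qualities.** Derman et al. (1972) and Gershkov and Moldovanu (2009) solve assignment and pricing problems with many qualities when every buyer accepts every quality. Our requesters have minimum requirements, which create the blocks described above. Chen et al. (2023) bound regret in matching with many supply types drawn at random from a distribution.

## 2 Model

There are $n$ resource types. Type $i$ has inventory $c_i\in\mathbb Z_{\ge0}$ and list price $r_i$, where $0=r_0<r_1<\dots<r_n\le1$. In each of $T$ periods, independently, a request for type $i$ arrives with probability $\lambda_i>0$, where $\sum_i\lambda_i\le1$.

A type $i$ requester has a private parameter $\theta\in[0,1]$ with $\mathbb P(\theta\ge x)=f_i(x)$. She values type $k\ge i$ at $r_i+\theta(r_k-r_i)$ and cannot use lower types. Thus $f_i$ is the acceptance probability as a function of the "upgrade proportion" used in the empirical study of JPVZ.

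The supplier knows $\lambda$ and $f$, observes $i$, and posts a menu. The menu may contain type $i$ at price $r_i$, and better types at $r_i$ plus a fee. The requester buys her best entry if its utility is nonnegative. A sale of type $k$ is filled at once with a unit of some type $j\ge k$. If $j>k$, the difference is complimentary and does not enter the requester's choice.

This extends the supplier's options in JPVZ in two ways. Paid and complimentary upgrades may skip types, and a paid upgrade may be offered when the requested type is sold out.

### 2.1 Model Assumptions and Notations

Fix $\kappa\in(0,1/2]$ and let $R_i(v)=v f_i^{-1}(v)$.

**Assumption 1.** Each $f_i$ is a decreasing bijection of $[0,1]$, and $R_i\in C^2[0,1]$ satisfies $\kappa\le -R_i''\le1/\kappa$.

**Assumption 2.** We have $\lambda_1\ge\kappa r_1$ and $\lambda_i\ge\kappa(r_{i+1}-r_i)$ for $1\le i<n$.

Assumption 2 is the discrete form of a lower bound on the demand density. It allows very rare types if their prices are closely spaced. Even with one resource, regret can approach $\sqrt T$ when demand thins out near a gap (Besbes et al. 2022).

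The virtual parameter $\varphi_i(\theta)=R_i'(f_i(\theta))$ is increasing in $\theta$. We describe a request by $(i,\xi)$, where $\xi=1-\varphi_i(\theta)^+$. Its *virtual value* for a unit $j\ge i$ is
$$w_j(i,\xi)=r_j-\xi(r_j-r_i).$$
Assumption 1 gives $R_i'(0)=1$ and $R_i'(1)\le-\kappa/2$. Hence, given $i$, the variable $\xi$ has density in $[\kappa,1/\kappa]$ on $[0,1)$ and an atom of mass at least $\kappa^2/2$ at $1$.

We write $\lambda(I)=\sum_{i\in I}\lambda_i$, and likewise for other vectors. We put $\lambda_{\min}=\min_i\lambda_i$. The notation $\lesssim$ hides constants that depend only on $\kappa$, and tildes hide powers of $\log T$.

## 3 Algorithm for Paid Upgrades

### 3.1 Benchmark Revenue Upper Bound

For a sample $\omega$ of requests, let $W(\omega,c)$ be the largest total virtual value of a matching of requests to units. Let $W^{\rm OPT}=\mathbb E\,W(\omega,c)$ for a sample of $T$ periods. By Myerson (1981), this is the revenue of the optimal auction among all the requesters. The *regret* of a mechanism is $W^{\rm OPT}$ minus its expected revenue.

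**Lemma 1.** *The expected revenue of an online mechanism is at most the expected virtual value of its allocation, and hence at most $W^{\rm OPT}$.*

*Proof.* Fix a menu. Let $q(\theta)=r_k-r_i$ if type $k$ is bought, and $q(\theta)=0$ if nothing is bought. The requester's utility $U$ satisfies $U'=q$ almost everywhere and $U(0)\ge0$. Integration by parts shows that the expected payment is
$$\mathbb E\big[r_i\mathbf 1\{\text{sale}\}+\varphi_i(\theta)q(\theta)\big]-U(0).\tag{1}$$
A sale filled with unit $j\ge k$ has $r_i+\varphi_i q\le w_j$. ∎

We also consider the menu version $W^{\rm H}$ of the *hybrid* benchmark of JPVZ. It observes the number of requests of each type, replaces their values of $\xi$ by the exact distribution, and takes the expected optimum of the resulting fractional matching problem. Jensen's inequality gives $W^{\rm H}\ge W^{\rm OPT}$.

### 3.2 Algorithm Description and Regret Analysis

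Suppose that the inventory is $c$ and that $t$ periods follow the current one. Let $S=\{j:c_j\ge1\}$. For a sample $\omega$ of $t$ periods, define
$$p_j(\omega)=W(\omega,c)-W(\omega,c-\mathbf 1_j),\qquad j\in S.$$

> **Algorithm MenuUp.** On a request of type $i$:
> 1. Compute $\bar p_j=\mathbb E\,p_j(\omega)$ for $j\in S$.
> 2. For each $\theta$, let $j(\theta)$ be the smallest maximizer of $w_j-\bar p_j$ over $j\in S$, $j\ge i$. Call $\theta$ *served* if the maximum exists and is nonnegative.
> 3. Put $q(\theta)=r_{j(\theta)}-r_i$ if $\theta$ is served and $\varphi_i(\theta)>0$. Otherwise put $q(\theta)=0$.
> 4. If $\theta=0$ is served, offer type $i$ at its list price, to be filled with $j(0)$. For each $\theta$ with $q(\theta)>0$, offer type $j(\theta)$ for the fee $\theta q(\theta)-\int_0^\theta q$.

The function $q$ is nondecreasing, so almost every $\theta$ picks the entry designed for it. By (1), expected revenue equals expected virtual value. The fee for type $j$ lies in $[0,r_j-r_i]$. Since $\bar p_i\le r_i$, a request for a type in stock is always honored at the list price.

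**Theorem 2.** *Under Assumptions 1 and 2, for all $n$, all $c$ and all $T\ge2$, the regret of MenuUp is*
$$\lesssim\ \min\Big\{T^{1/3}\log^{5/3}T,\ \ \lambda_{\min}^{-1}\log(2/\lambda_{\min})\log^2T\Big\}.$$
*The same bound holds against $W^{\rm H}$.*

We will see that only the top $t$ coordinates of $p(\omega)$ can be nonzero. Averaging $T^3$ simulated samples therefore estimates $\bar p$ with expected maximum error at most $1/T$. This gives a polynomial-time implementation and adds at most $2$ to the regret.

Let $\mu$ be the distribution of one period's request, a measure of mass $\sum_i\lambda_i$. A *plan* assigns each $(i,\xi)$, possibly at random, to a type $j\in S$ with $j\ge i$, or rejects it. Given prices $p$, let
$$u(i,\xi)=\max\Big\{0,\ \max_{j\in S,\,j\ge i}(w_j-p_j)\Big\}.$$
The *loss* of assigning $j$ is $u-(w_j-p_j)$, and the loss of rejecting is $u$. The loss of a plan is the integral of these losses against $\mu$.

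**Lemma 2.** *Let $\Gamma_t(c)$ be the minimum over plans of the expected loss at prices $p(\omega)$. The regret of MenuUp is at most $\sum_{t<T}\sup_c\Gamma_t(c)$.*

*Proof.* Let $V_t(c)=\mathbb E\,W(\omega,c)$ for $t$ periods. Adding a request to $\omega$ raises $W$ by $u$, evaluated at $p(\omega)$. Removing a unit $j$ lowers $W$ by $p_j(\omega)$. So if a plan earns virtual value $w$ and leaves inventory $c'$, its expected loss is $V_{t+1}(c)-\mathbb E[w+V_t(c')]$. MenuUp minimizes this quantity, and the sum over periods telescopes. ∎

It remains to find one plan that has small loss for all typical samples. Fix $c$, and fix $t$ larger than a constant depending on $\kappa$.

#### 3.2.1 Decomposing the loss

Put $\rho=c/t$. The *fluid program* maximizes virtual value over plans that use at most $\rho_j$ of each type. Its dual minimizes $g(p)=\int u\,d\mu+\sum_j\rho_jp_j$ over $p\ge0$. Slater's condition holds, and both optima are attained. Fix an optimal plan $\gamma$ and optimal prices $p^*$. Stars mark quantities computed from $p^*$.

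Hats mark quantities for the same program with $\mu$ replaced by $\hat\mu$, which gives mass $1/t$ to each request of $\omega$. In an assignment problem, the marginal values of the units form an optimal dual solution (Demange 1982, Leonard 1983). Hence $p(\omega)$ minimizes $\hat g$.

Call $p$ *admissible* if it is nondecreasing on $S$ and $0\le p_j\le r_j$. Optimal prices for either program are admissible. Indeed, a type $j$ with $p_j>0$ is sold out to requests that like it best, and $w_j\le r_j$ is nondecreasing in $j$. Each such type has $\rho_j\ge1/t$, so optimal prices vanish outside the top $t$ types of $S$.

Extend an admissible $p$ to all types by $p_i=\min\{r_i,\min_{j\in S,\,j\ge i}p_j\}$. Define
$$\pi_i=r_i-p_i,\qquad M_i=\max_{j\ge i}\pi_j,\qquad d_i=M_i-\pi_i,\qquad e(i,\xi)=\min_{j\ge i}\,[d_j+\xi(r_j-r_i)].$$
The blocks are the intervals on which $M$ is constant. We add the conventions $M_{n+1}=0$ and $M_0=d_0=e(0,1)=r_1+d_1$. Note that $M_0=M_1+p_1\ge M_1$.

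**Lemma 3.** *For admissible $p$:*

*(a) $u(i,\xi)=\max_{j\ge i}[\pi_j-\xi(r_j-r_i)]=M_i-e(i,\xi)$.*

*(b) $e(i,1)=d_i$, and $d_i+r_i$ is nondecreasing on $\{0,\dots,n\}$. Also $d_n=0$ and $M_0\le1$.*

*(c) If $z\ge1$ and $M_z>M_{z+1}$, then $d_z=0$ and $z\in S$.*

*Proof.* A type $j\notin S$ has either $\pi_j=0$ or the same price as a better type in $S$. Including it therefore does not raise $u$, and the term $j=i$ is nonnegative. This gives the first equality in (a). The same dichotomy gives (c).

Let $k\ge i$ attain $M_i$. Then $d_k=0$, so both the maximum in (a) and the minimum defining $e$ can be restricted to $[i,k]$. On that range $M_j=M_i$, which gives the second equality. Finally, $p$ is nondecreasing, so $u(i,1)=\pi_i$. This is $e(i,1)=d_i$, and the rest of (b) follows. ∎

We regard the inventory that $\gamma$ leaves unsold as assigned to dummy requests $(0,1)$. For a request assigned to $j$, with $j=i$ in case of rejection, put
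$$\ell=d_j+\xi(r_j-r_i)-e(i,\xi)\ge0,\qquad B=\int\ell\,d\gamma.$$
By Lemma 3(a),
$$\text{an assigned request loses }\ell+M_i-M_j,\qquad\text{a rejected request loses }\ell+\pi_i.\tag{2}$$
For a dummy, the first expression equals $p_j$. So the total of (2) under $\gamma$ is $g(p)-g(p^*)$.

Let $F(z)$ be the mass that $\gamma$ sends *across* $z$, from a type $i\le z$ to a unit $j>z$. Let $\mathrm{Rej}(I)$ be the rejected mass with types in $I$. Put
$$N(z)=\lambda[1,z]-\rho[1,z],\qquad N_{\min}(a)=\min_{z\ge a}N(z).$$
By conservation of mass, $F(z)+\mathrm{Rej}[1,z]-N(z)$ is constant on $\{0,\dots,n\}$.

For a level $s\in[0,M_0)$, let
$$z_s=\max\{z:M_z>s\},\qquad a_s=\max\{z:d_z>s\}\le z_s,$$
$$\Phi_s(z)=F(z)+\mathrm{Rej}\{i\le z:d_i\le s\},\qquad L(s)=\min_{z\ge a_s}\Phi_s(z).$$
The *reduced loss* is $\mathcal L=B+\int_0^{M_0}L(s)\,ds\ge0$.

**Lemma 4.** *For admissible $p$,*
$$\Phi_s(z_s)-L(s)=N(z_s)-N_{\min}(a_s).\tag{3}$$
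*Moreover $\mathcal L=G(p)-G(p^*)$, where*
$$G(p)=\sum_j\rho_j(r_j+d_j)-\int e\,d\mu+\int_0^{M_0}N_{\min}(a_s)\,ds.$$
*If $p$ minimizes $g$, then $G(p)=g(p)$, $p$ minimizes $G$, and $N(z_s)=N_{\min}(a_s)$ for every $s$. The same statements hold for $\hat\mu$.*

*Proof.* The difference $\Phi_s-N$ is constant on $z\ge a_s$, which gives (3). We have $M_i-M_j=\int\mathbf 1\{i\le z_s<j\}\,ds$ and $\pi_i=\int\mathbf 1\{i\le z_s,\ d_i\le s\}\,ds$. So (2) gives
$$g(p)-g(p^*)=B+\int\Phi_s(z_s)\,ds.$$
Substituting $u=M-e$ and $p=r-M+d$ shows that $g(p)$ is the expression for $G(p)$ with $N(z_s)$ in place of $N_{\min}(a_s)$. Together with (3), this yields
$$0\le\mathcal L=G(p)-g(p^*)\le g(p)-g(p^*).$$
If $p$ minimizes $g$, equality holds throughout. Then $N(z_s)=N_{\min}(a_s)$ for almost every $s$, and hence for every $s$ by right-continuity. ∎

#### 3.2.2 The reduced loss is small

For a large absolute constant $C_0$, put
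$$\sigma=C_0\sqrt{\frac{\log t}{t}},\qquad \varepsilon(x)=\sigma\sqrt x+\sigma^2,\qquad m=\max\{\lambda_{\min},\sigma^{2/3}\},\qquad\alpha=\frac{\sigma}{\sqrt m}.$$
Either $m=\lambda_{\min}$, or $m=\alpha=\sigma^{2/3}$. The next lemma is proved in Appendix A.

**Lemma 5.** *With probability at least $1-1/t$, the sample is* good*, meaning that:*

*(a) $|\hat\lambda(I)-\lambda(I)|\le\varepsilon(\lambda(I))$ for every interval $I$ of types;*

*(b) $\int(e-e^*)\,d(\hat\mu-\mu)\lesssim\alpha\big(\|e-e^*\|_{L^2(\mu)}+\alpha\big)$ for every admissible $p$ that vanishes outside the top $t$ types of $S$.*

For a good sample and $p=p(\omega)$, Lemma 4 says that $z_s$ minimizes $\hat N$ on $[a_s,n]$. Hence
$$N(z_s)-N(z)\le\varepsilon\big(\lambda(z\wedge z_s,\ z\vee z_s]\big)\qquad\text{for all }z\ge a_s.\tag{4}$$

**Lemma 6.** *For admissible $p$, $\ \sum_i\lambda_i\sup_{\xi\in[0,1]}|e(i,\xi)-e^*(i,\xi)|^2\le4B/\kappa$.*

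*Proof.* Fix $i$ and drop it from the notation. The formula for $e$ defines a concave $1$-Lipschitz function on $\mathbb R$ with $e(0)=0$. The plan $\gamma$ has zero loss at $p^*$, so its choice $j$ attains the minimum in $e^*$. Thus $r_j-r_i=(e^*)'(\xi)$ for almost every $\xi$, and for every real $\eta$,
$$\ell\ge e(\xi+\eta)-e(\xi)-\eta\,(e^*)'(\xi).$$
Integrating over $[0,x]$ gives
$$\int_0^1\ell\,d\xi\ \ge\ \int_0^\eta[e(x+y)-e(y)]\,dy-\eta e^*(x)\ \ge\ \eta\,[e(x)-e^*(x)]-\eta^2.$$
Optimize over $\eta$ and use the lower bound on the density of $\xi$. ∎

**Lemma 7.** *For a good sample and $p=p(\omega)$, we have $\mathcal L\lesssim\alpha^2$.*

*Proof.* Put $D=N_{\min}-\hat N_{\min}$. Set $D(-1)=0$, and $a_s=-1$ for $s\ge M_0$. Since $\hat G(p)\le\hat G(p^*)$,
$$\mathcal L\le\int(e-e^*)\,d(\hat\mu-\mu)+\int_0^1[D(a_s)-D(a_s^*)]\,ds.\tag{5}$$
By Lemmas 5 and 6, the first term is $\lesssim\alpha(\sqrt B+\alpha)$. We show the same for the second.

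*Step 1: increments of $D$.* Extend $V=N-\hat N$ and $\Lambda(z)=\lambda[1,z]$ linearly to $[0,n]$. Lemma 5(a) gives $|V(x')-V(x)|\le3\varepsilon(\Lambda(x')-\Lambda(x))$ for $x\le x'$.

Since $N_{\min}(a)=\min\{N(a),N_{\min}(a+1)\}$, the number $D(a)$ lies between $V(a)$ and $D(a+1)$. Starting from $D(n)=V(n)$, the intermediate value theorem gives points $0=x_{-1}\le x_0\le\dots\le x_n=n$ with $x_a\ge a$ and $D(a)=V(x_a)$. Put $\nu_a=\Lambda(x_a)-\Lambda(x_{a-1})$. Then $\sum_a\nu_a\le1$ and
$$|D(a')-D(a)|\le3\varepsilon(\nu(a,a'])\qquad(a\le a').$$
This is a discrete version of the variation bound for reflection maps in Falkowski and Słomiński (2015).

*Step 2: covering the levels.* Let $A_i=\max_{j\ge i}d_j$ and $J_i=[A_i\wedge A_i^*,\ A_i\vee A_i^*)$ for $0\le i\le n$. Since $i\le a_s$ exactly when $A_i>s$, the indices between $a_s$ and $a_s^*$ form the set $I_s=\{i:s\in J_i\}$. Let $h(s)=\max_{i\in I_s}|J_i|$, and discard the levels with $I_s=\emptyset$. Then $\int\nu(I_s)/h(s)\,ds\le\sum_i\nu_i\le1$. By Cauchy–Schwarz,
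$$\int\sqrt{\nu(I_s)}\,ds\le\Big(\int h(s)\,ds\Big)^{1/2}.$$
Choose a disjoint family $\mathcal J$ from the nonempty $J_i$ greedily, longest first. Each $J_i$ lies in the threefold dilation of a member of $\mathcal J$ that is at least as long. Therefore $\int h\le3\sum_{J\in\mathcal J}|J|^2$.

*Step 3: charging $\mathcal J$ to $B$.* Take $J=J_i\in\mathcal J$ with $A_i>A_i^*$. The other sign is symmetric. Choose $x\ge i$ with $d_x=A_i$, and let $y>x$ be the first index with $d_y\le A_i-|J|/2$. It exists because $d_n=0$.

On $[x,y)$ we have $d_k\in(A_i^*,A_i]$ and $d_k-d_k^*\ge|J|/2$. The first property makes these index sets disjoint for different $J$ of the same sign. By Lemma 3(b), $r_y-r_x\ge|J|/2$. Give index $0$ the weight $\lambda_1$, noting that $d_0-d_0^*=d_1-d_1^*$. By Assumption 2, $[x,y)$ has weight at least $\max\{\lambda_{\min},\kappa|J|/2\}$. Lemma 6 at $\xi=1$ now gives
$$\sum_{J\in\mathcal J}\max\{\lambda_{\min},|J|\}\,|J|^2\lesssim B.$$
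If $m=\lambda_{\min}$, this says $\sum|J|^2\lesssim B/m$. If $m=\alpha$, the intervals shorter than $m$ add at most $m=\alpha^2/m$.

The second term of (5) is thus $\lesssim\sigma\sqrt{(B+\alpha^2)/m}+\sigma^2\lesssim\alpha(\sqrt B+\alpha)$. As $B\le\mathcal L$, the lemma follows. ∎

The actual loss of $\gamma$ exceeds $\mathcal L$ by the integral of (3), for which (4) only gives a bound of order $\sigma$. The next two lemmas remove this excess by changes to $\gamma$ that do not depend on the sample.

#### 3.2.3 Withholding upgrades

**Lemma 8.** *There are numbers $\tau_i\in[0,1/2)$ with $\sum_i\lambda_i\tau_i^2\lesssim\alpha^2\log(2/m)$ and the following property. Let $F^\circ(z)$ be the part of $F(z)$ due to real requests with $\xi>\tau_i$. Then $\int F^\circ(z_s)\,ds\lesssim\alpha^2$ for every good sample.*

*Proof. Step 1: the types that cross $z$.* For $\tau\in(0,1)$, put $\psi_j=\pi_j^*-\tau r_j$ and
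$$I(\tau,z)=\Big\{1\le i\le z:\ \max_{j>z}\psi_j>\max_{i\le j\le z}\psi_j\Big\}.$$
This set is empty or an interval $[x,z]$, and it grows as $\tau$ decreases. For fixed $\tau$, two such intervals that meet have the same value of $\max_{j>z}\psi_j$, and hence the same left endpoint.

Let $F_I$ be the mass that $\gamma$ sends across $z$ from $I=I(\tau,z)$. By Lemma 3(a), all requests in $I$ with $\xi\le\tau$ cross. Thus
$$F_I\ge\kappa\tau\lambda(I).\tag{6}$$
Suppose that $x\ge2$. Then $\psi_{x-1}\ge\psi_j$ for all $j\ge x$. No request of type below $x$, real or dummy, receives a unit in $I$. Indeed, if $\xi\le\tau$, a type above $z$ is strictly better for it, and if $\xi>\tau$, type $x-1$ is strictly better. Hence
$$N(z')\ge N(x-1)\ \text{ for }z'\in I,\qquad N(z)\ge N(x-1)+F_I.\tag{7}$$

*Step 2: thin boundaries.* Call $z\ge1$ *thin* if $z=z_s$ and $F(z)>2L(s)$ for some good sample and some level $s$. For that sample and level, (3) and (4) give
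$$F(z)/2<N(z)-N_{\min}(a_s)\le2\sigma.\tag{8}$$
Let $U_\tau$ be the union of the intervals $I(\tau,z)$ that have $z$ thin and mass at least $m$. Put $h=\kappa\tau m$. By (6) and (8), $U_\tau$ is empty unless $h\le4\sigma$. We claim that
$$\lambda(U_\tau)\lesssim\alpha^2/\tau^2\qquad\text{for }\tau\ge8\alpha/\kappa.\tag{9}$$

The maximal intervals in this union are disjoint. By (6), each has $F_I\ge h$ and $F_I\ge8\sigma\sqrt{\lambda(I)}\ge4\varepsilon(\lambda(I))$. At most one starts at $1$, and it has $F_I\le4\sigma\lesssim\sigma^2/h$. List the others from left to right as $I_k=[x_k,z_k]$, with flows $F_k$. Put $Q=N-N_{\min}$.

Consider a sample and level for which $z_k$ is thin. If $a_s<x_k$, then (7) and (4) give $F_k\le\varepsilon(\lambda(I_k))$, which is false. So $a_s\ge x_k$. By (4), every $z'\in[a_s,z_k]$ then has $N(z_k)-N(z')\le F_k/4$. By (8), the minimum $N_{\min}(a_s)$ is attained to the right of $z_k$, and
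$$F_k/2\le Q(z_k)\le2\sigma.$$
Now (7) gives $Q(x_k-1)\le(Q(z_k)-F_k)^+\le Q(z_k)-F_k/2$. For $k\ge2$, applying (4) at the thin point $z_{k-1}$ gives
$$Q(z_{k-1})\le Q(x_k-1)+\varepsilon(\lambda(z_{k-1},z_k]).$$
Since $h\ge8\sigma^2$, we have $\varepsilon(x)\le h/4+2\sigma^2x/h$. Combining these inequalities with $h\le F_k$ yields
$$F_k/4\le Q(z_k)-Q(z_{k-1})+2\sigma^2\lambda(z_{k-1},z_k]/h.$$
The sum telescopes to $\sum_kF_k\lesssim\sigma+\sigma^2/h\lesssim\sigma^2/h$. By (6), this proves (9).

Define $\tau_i=\sup\{\tau:i\in U_\tau\}$, with $\sup\emptyset=0$. Then $\tau_i\le4\sigma/(\kappa m)<1/2$. The sets $U_\tau$ shrink as $\tau$ grows, so (9) gives
$$\sum_i\lambda_i\tau_i^2\le\int_0^{4\sigma/(\kappa m)}2\tau\lambda(U_\tau)\,d\tau\lesssim\alpha^2\log(2/m).$$

*Step 3: the remaining flow.* Fix a good sample and let $z=z_s$. If $z$ is not thin, then $F^\circ(z)\le2L(s)$.

Suppose that $z$ is thin and $F^\circ(z)>0$. A request counted in $F^\circ(z)$ has $i\in I(\tau,z)$ for every $\tau\in(\tau_i,\xi)$. That interval has mass less than $m$, by the definition of $\tau_i$. In particular $m>\lambda_{\min}$, so $m=\alpha$. Let $I=[x,z]$ be the largest such interval. Then $F^\circ(z)\le F_I\le\alpha$.

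- If $x\ge2$ and $a_s<x$, then (7) and (4) give $F_I\le\varepsilon(m)\le2\alpha^2$.
- If $a_s\ge x$, then Lemma 3(b,c) gives $s<d_{a_s}\le r_z-r_x\le\alpha/\kappa$.
- If $x=1$, then $s<M_z=\pi_z\le r_z\le2\alpha/\kappa$.

In all cases $F^\circ(z_s)\le2L(s)+2\alpha^2+\alpha\mathbf 1\{s\le2\alpha/\kappa\}$. Integrate and apply Lemma 7. ∎

#### 3.2.4 Admitting rejected requests

Call an interval $I=(a,z]$ with $z\in S$ *light* if $\mathrm{Rej}(I)\le2\sigma\sqrt{\lambda(I)}$. Call a type light if it lies in a light interval. Let $y(i)=\min\{j\in S:j\ge i\}$, which exists for every light $i$.

**Lemma 9.** *For every good sample:*

*(a) $\mathrm{Rej}\{i\le z_s:\ d_i\le s,\ i\text{ not light}\}\le3L(s)+2\sigma^2$ for all $s$;*

*(b) $\sum_{i\text{ light}}\mathrm{Rej}\{i\}\,(p_{y(i)}-r_i)^+\lesssim B+\sigma^2$.*

*Proof.* (a) Let $z'\ge a_s$ attain $L(s)$. The types up to $z'$ contribute at most $L(s)$. So assume that $I=(z',z_s]$ is nonempty and not light. Since $z_s\in S$, this means $\sigma\sqrt{\lambda(I)}<\mathrm{Rej}(I)/2$. By (3) and (4),
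$$\mathrm{Rej}(I)\le\Phi_s(z_s)\le L(s)+\mathrm{Rej}(I)/2+\sigma^2,$$
which proves (a).

(b) For each value $y$ taken by $y(i)$ on light types, let $i_y$ be the lowest such type and put $K_y=\mathrm{Rej}[i_y,y]$. A minimal cover of the light types by light intervals covers each type at most twice. The intervals $[i_y,y]$ are disjoint, and each lies inside a member of the cover. Hence $\sum_yK_y^2\le8\sigma^2$.

The types in $[i_y,y]$ contribute at most $K_yh$, where $h=p_y-r_{i_y}$. We may assume that $h>0$. Consider the requests with $\xi=1$ and $r_i\in[r_{i_y},r_{i_y}+h/2]$. Their types are below $y$, since $p_y\le r_y$. Their mass is $\gtrsim h$ by Assumption 2.

If this mass is at most $2K_y$, then $K_yh\lesssim K_y^2$. Otherwise $\gamma$ serves a mass of at least $K_y$ of these requests, using units $j\ge y$. For them $p_i=r_i$, and $M_i=M_y$ by Lemma 3(c). So each has
$$\ell\ge(d_y+r_y)-(d_i+r_i)=p_y-r_i\ge h/2.$$
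Then $K_yh$ is at most twice the contribution of $[i_y,y]$ to $B$. Sum over $y$. ∎

*Proof of Theorem 2.* Let $\gamma^\circ$ agree with $\gamma$, except that rejected requests of a light type $i$ receive $y(i)$. Since $w_{y(i)}\ge r_i$, such a request now loses at most
$$u-r_i+p_{y(i)}=\ell+(p_{y(i)}-r_i)^+,$$
where $\ell$ is its value under $\gamma$. By (2) and Lemmas 7–9, on every good sample the loss of $\gamma^\circ$ on the requests with $\xi>\tau_i$ is $\lesssim\alpha^2$.

Our final plan follows $\gamma^\circ$ on those requests. It treats a request with $\xi\le\tau_i$ as $\gamma^\circ$ treats $\xi+\tau_i$. The loss of a fixed decision at $\xi$ exceeds its loss at $\xi+\tau_i$ by at most $\tau_i$. The densities at the two points differ by a factor of at most $\kappa^{-2}$. So the loss of the final plan on a good sample is $\lesssim\alpha^2+\sum_i\lambda_i\tau_i^2$. Losses never exceed $2$, and therefore
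$$\Gamma_t(c)\lesssim\frac{\log t}{t}\cdot\frac{\log(2/m)}{m}.$$
Sum over $t$ in Lemma 2, using either $m\ge\sigma^{2/3}$ or $m\ge\lambda_{\min}$. Appendix A shows that $W^{\rm H}-W^{\rm OPT}$ satisfies the same bound. ∎

## 4 Algorithm for Free Upgrades

Suppose now that no fees are charged, as in the free-upgrade literature. Then $\xi\equiv1$ and $w_j=r_i$, so $W^{\rm OPT}$ is the usual hindsight revenue. MenuUp serves type $i$ with $y(i)$ exactly when $\bar p_{y(i)}\le r_i$.

**Theorem 3.** *With free upgrades and under Assumption 2, MenuUp has regret $\lesssim\log^3T$ for all $n$, all $c$ and all $T\ge2$.*

*Proof.* Lemmas 2 and 5(a) still apply. Call a sample good if it satisfies Lemma 5(a). Types above $\max S$ cause no loss. For $y\in S$, let $E_y=\{i:y(i)=y\}$.

Given demand $\nu$, serving types from the top down maximizes the served mass $b_k$ of types at least $k$, for all $k$ at once. These masses satisfy $b_k=\min\{\rho[k,n],\ \nu_k+b_{k+1}\}$, and the revenue is $\sum_k(r_k-r_{k-1})b_k$. The inventory left for $E_y$ is
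$$Q_y(\nu)=\max_{z\ge y}\big(\rho[y,z]-\nu(y,z]\big).$$
Take $\nu=\hat\lambda$. If removing one unit $y$ lowers $b_k$, it lowers all earlier $b$'s too. Hence $p_y\in\{r_0,\dots,r_y\}$, and for $i\in E_y$,
$$p_y\ge r_i\iff\hat\lambda[i,y]\ge Q_y(\hat\lambda).\tag{10}$$

Let $i_1$ be the smallest $i\in E_y$ with $p_y<r_i$ for some good sample. Let $i_2$ be the largest $i\in E_y$ with $p_y\ge r_i$ for some good sample. Put $H_y=\lambda[i_1,i_2)$, and $H_y=0$ if either index does not exist. Our plan gives $y$ to the types $i\ge i_1$ of $E_y$ and rejects the others. On a good sample only types in $[i_1,i_2)$ lose anything, and each loses at most $r_{i_2}-r_{i_1}\le H_y/\kappa$. So the loss is at most $\sum_yH_y^2/\kappa$.

Take $h\ge\sigma^2$ and $\delta=\sigma^2/h$, so that $\varepsilon(x)\le\delta x+2h$. Put $\lambda^\pm=(1\pm\delta)\lambda$. If $H_y>0$, then (10) gives
$$Q_y(\lambda^+)\le\lambda^+[i_2,y]+2h,\qquad Q_y(\lambda^-)\ge\lambda^-[i_1,y]-2h.$$
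The mass rejected from $E_y$ under demand $\nu$ is $(\nu(E_y)-Q_y(\nu))^+$. It therefore rises by at least $(H_y-4h)^+$ when demand rises from $\lambda^-$ to $\lambda^+$. The total rejected mass rises by at most $2\delta$. Hence $\sum_y(H_y-4h)^+\le2\sigma^2/h$, and
$$\sum_yH_y^2=2\int_0^1\sum_y(H_y-a)^+\,da\lesssim\sigma^2\log t.$$
Thus $\Gamma_t(c)\lesssim(\log^2t)/t$, and Lemma 2 finishes the proof. ∎

## 5 Lower Bounds

Both constructions use the *uniform ladder* $r_i=i/n$, $\lambda_i=1/n$, $f_i(x)=1-x$. It satisfies Assumptions 1 and 2.

**Theorem 4.** *There are absolute constants $C,c'>0$ with the following property. For $n\ge4$ and $T\ge Cn^3$, the uniform ladder has an inventory vector for which every online mechanism has regret at least $c'n\log(T/n^3)$.*

The proof is in Appendix B. It makes the fluid prices strictly concave in quality, so that each requester should either keep her type or move to the top. Each type then poses its own multisecretary problem. Borrowing a unit from a neighboring type costs about $1/n$, which helps only once about $n^3$ periods remain.

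**Corollary 1.** *Let $n\ge4$ and let $T$ exceed an absolute constant. Over instances with $n$ types that satisfy Assumptions 1 and 2 and have $\lambda_{\min}\ge1/(6n)$, the minimax regret is $\widetilde\Theta(\min\{n,T^{1/3}\})$.*

*Proof.* Theorem 2 gives the upper bound. Theorem 4 gives the lower bound for $n\le n_0=\lfloor(T/C)^{1/3}\rfloor$.

For larger $n$, start from the instance with $n_0$ types. Add $n-n_0$ types without inventory, as near-copies spread evenly over types $2,\dots,n_0$. Price the copies of a type within $1/(6nT)$ below it, and let them share half of its demand equally. The assumptions still hold. Each request can use the same units as before, and its virtual values change by less than $1/T$. So the regret remains $\Omega(n_0)$. ∎

Finally, we show that long upgrades are needed for any sublinear bound that is uniform in $n$.

**Proposition 1.** *Restrict both the mechanism and the benchmark to serve type $i$ with units $i$ or $i+1$. For $n=T$ divisible by $4$, the uniform ladder has an inventory vector for which every online mechanism has regret $\Omega(T)$.*

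*Proof.* Stock one unit of each type congruent to $2$ or $3$ modulo $4$, and nothing else. For $a\equiv1\pmod 4$, the units $a+1$ and $a+2$ can serve only the group of types $\{a,a+1,a+2\}$, which can use no other units.

With probability bounded away from zero, this group receives exactly two requests: one of type $a+1$ in the first half of the horizon, and one of type $a$ or $a+2$ in the second half. The benchmark serves both. Whatever the mechanism does with the first request, it fails to serve both with conditional probability at least $1/2$. It then loses virtual value at least $r_a-2/n$. The benchmark is never behind within a group. Sum over the groups and apply Lemma 1. ∎

## 6 Conclusion

When upgrades can skip types, the regret of online upgrading has a bound that does not depend on the number of types. The worst-case rate is $T^{1/3}$ up to logarithms for paid upgrades, and polylogarithmic for free ones.

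Several questions remain. We have not determined the exact logarithmic factors. MenuUp may charge for an upgrade when the requested type is sold out, and we do not know whether the rate persists if that is forbidden to both the mechanism and the benchmark. It would also be useful to know how few entries a menu needs, and what it costs to learn the functions $f_i$.

# Online Appendix

## A Supplementary Materials for Section 3

**Proof of Lemma 5.** (a) Generate each period's type from a uniform variable on $[0,1]$, using consecutive subintervals of lengths $\lambda_i$. An interval $I$ of types corresponds to a subinterval of $[0,1]$. It lies between two intervals with endpoints in $\mathbb Z/t$ whose lengths are within $2/t$ of $\lambda(I)$. Apply Bernstein's inequality and a union bound to these $O(t^2)$ intervals.

(b) Round $p$ down on $S$ to multiples of $\delta_k=2^{-k}\alpha$, and let $e^{(k)}$ be the resulting function. The rounded vector is admissible and determines all coarser roundings. Since $e(i,\xi)=u(i,0)-u(i,\xi)$, we have $\|e-e^{(k)}\|_\infty\le2\delta_k$.

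The number of rounded vectors is at most $(1+1/\delta_k)^n$. By monotonicity it is also at most $(t+1)^{1/\delta_k}$. Use the first count when $m=\lambda_{\min}\le1/n$, and the second when $m=\alpha$. In both cases its logarithm is $\lesssim2^k(\log t)/m\lesssim2^kt\alpha^2$.

By Bernstein's and Hoeffding's inequalities and a union bound, the following hold for all $p$ and all $k\ge1$ with probability at least $1-1/(2t)$:
$$\int(e^{(0)}-e^*)\,d(\hat\mu-\mu)\lesssim\alpha\|e^{(0)}-e^*\|_{L^2(\mu)}+\alpha^2,$$
$$\int(e^{(k)}-e^{(k-1)})\,d(\hat\mu-\mu)\lesssim\delta_k2^{k/2}\alpha=2^{-k/2}\alpha^2.$$
Summing over $k$ proves (b). ∎

**The hybrid benchmark.** Take $t=T$ and condition on the types of all requests. Let $\bar\mu$ be the conditional mean of $\hat\mu$. Write $\mathrm{val}$ for the value of the fluid program, so that $W^{\rm H}=T\,\mathbb E\,\mathrm{val}(\bar\mu)$.

Use $\bar\mu$ in place of $\mu$ in Lemmas 4 and 6, which do not need Assumption 2. The proof of Lemma 5(b) also applies, with the same $\alpha$, because the requests remain independent. Now $N=\hat N$, so Lemma 4 with $p=p(\omega)$ gives
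$$\mathrm{val}(\bar\mu)-\mathrm{val}(\hat\mu)=\int e^*\,d(\hat\mu-\bar\mu)+\int(e-e^*)\,d(\hat\mu-\bar\mu)-\mathcal L.$$
The first term has conditional mean zero. With probability at least $1-1/T$, the other two sum to at most $O(\alpha\sqrt{\mathcal L}+\alpha^2)-\mathcal L\lesssim\alpha^2$. They always sum to at most $2$. Hence $W^{\rm H}-W^{\rm OPT}\lesssim T\alpha^2$, which is within the bound of Theorem 2. ∎

## B Supplementary Materials for Section 5

**Proof of Theorem 4.** On the uniform ladder, $\xi=\min\{2v,1\}$ with $v$ uniform on $[0,1]$. For $i<n$, put
$$\beta_i=\frac{1+r_i}{2},\qquad x_i=\frac{1-\beta_i/2}{n}\in\Big[\frac1{2n},\frac3{4n}\Big],\qquad c_i=\lfloor x_iT\rfloor.$$
Let $c_n=T-\sum_{i<n}c_i$.

We measure losses at the fixed prices $p_j=r_j-r_j^2/2$. The *cost* of an allocation is the total loss of its requests plus the total price of its unsold units. Cost plus virtual value does not depend on the allocation. By Lemma 1, the regret is at least the expected online cost minus the expected cost of any offline allocation.

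Consider a request of type $i<n$ that receives $j$. Put $b=1-r_i$ and $a=(r_j-r_i)/b$. Direct calculation gives $u=r_i^2/2+b(\beta_i-\xi)^+$, and the loss is
$$b\,|\beta_i-\xi|\,\big|a-\mathbf 1\{\xi<\beta_i\}\big|+\tfrac12(r_j-r_i)(1-r_j).\tag{11}$$
For a rejection, set $a=0$ and replace the last term by $r_i^2/2$.

*Step 1: the offline cost is $O(n)$.* Let $K_i(y)\sim\mathrm{Bin}(T,(1-y)/n)$ count the type $i$ requests with $v>y$. Except with probability $ne^{-T/(32n)}$, we have $K_i(0)\ge c_i$ for all $i<n$. The exceptional event contributes $O(1)$ to the expected cost.

Outside that event, give the units of each type $i<n$ to the $c_i$ requests of that type with the largest $v$. Give type $n$ to all other requests. No unit is left over. By (11), type $i$ loses at most
$$2\int_{\beta_i/2}^1(K_i(y)-c_i)^+\,dy+2\int_0^{\beta_i/2}(c_i-K_i(y))^+\,dy.$$
Put $\bar K=T/n$ and $\eta=|y-\beta_i/2|$. The second and fourth binomial moments bound the mean of each integrand by $O(\min\{\sqrt{\bar K},\ \bar K^2/(\eta\bar K)^3\})$. This integrates to $O(1)$.

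*Step 2: the online cost of one type.* Fix $i$ with $r_i\in[1/4,3/4]$. There are at least $n/4$ such types. Call the following events *irregular*:

- a type $i$ request is rejected, or receives a unit other than $i$ and $n$;
- a type $i$ unit goes to a lower request, or stays unsold.

Each irregular event costs at least $1/(16n)$, not counting the first term of (11). Each is counted for at most two types $i$.

Let $X_k=1-a$ if period $k$ brings a type $i$ request, and $X_k=0$ otherwise. Put $Z=\sum_k(X_k-x_i)$. There are at least $|Z|-1$ irregular events.

Let $\mathcal F_k$ be the history through period $k$, including the private parameters, and put $y_k=\mathbb E[X_k\mid\mathcal F_{k-1}]-x_i$. Given $\mathcal F_{k-1}$ and a type $i$ arrival, the mean of $|a-\mathbf 1\{\xi<\beta_i\}|$ is at least $\delta=n|y_k|\le1$. Also $\mathbb P(|\xi-\beta_i|<\delta/8)\le\delta/8$. So the first term of (11) has conditional mean $\gtrsim\delta^2$. The expected cost attributable to type $i$ is therefore
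$$\gtrsim\ n\sum_k\mathbb E\,y_k^2+\frac{\mathbb E|Z|-1}{n}.\tag{12}$$

*Step 3: a constant cost per time scale.* Let $K=\log(T/n^3)$, which is large when $C$ is. We show that (12) is $\gtrsim K$, following the scale-by-scale idea behind the logarithmic lower bounds of Lueker (1998) and Bray (2019). We may assume that $n\sum_k\mathbb E\,y_k^2\le K$ and $\mathbb E|Z|\le nK$.

Let $h$ be a power of $2$ with $C_1n^3K^2\le h\le T/2$, where $C_1$ is a large absolute constant. There are $\gtrsim K$ such powers. Write $\Delta_h=\mathbb E[\,\cdot\mid\mathcal F_{T-h}]-\mathbb E[\,\cdot\mid\mathcal F_{T-2h}]$. Then
$$\Delta_hZ=Y+\sum_{k>T-2h}\Delta_hy_k,\qquad Y=\sum_{T-2h<k\le T-h}(X_k-x_i-y_k).$$

The variable $X_k\in[0,1]$ vanishes outside an event of conditional probability $1/n$. Its conditional variance therefore lies between $(n-1)(x_i+y_k)^2$ and $1/n$. Hence
$$\mathbb E\,Y^2\ge(n-1)\big(hx_i^2/2-K/n\big)\gtrsim h/n.$$
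For martingale differences $\zeta_k$, the Rosenthal inequality (Burkholder 1973) states that
$$\mathbb E\Big(\sum_k\zeta_k\Big)^4\lesssim\mathbb E\Big(\sum_k\mathbb E[\zeta_k^2\mid\mathcal F_{k-1}]\Big)^2+\sum_k\mathbb E\,\zeta_k^4.$$
It gives $\mathbb E\,Y^4\lesssim(h/n)^2$. By Hölder's inequality, $\mathbb E|Y|\gtrsim\sqrt{h/n}\ge\sqrt{C_1}\,nK$.

On the other hand, $\mathbb E|\Delta_hZ|\le2nK$. For large $C_1$, it follows that $\mathbb E|\sum_k\Delta_hy_k|\gtrsim\sqrt{h/n}$. This sum has $2h$ terms, so Cauchy–Schwarz gives $\sum_k\mathbb E(\Delta_hy_k)^2\gtrsim1/n$.

The operators $\Delta_h$ are mutually orthogonal projections in $L^2$. Summing over $h$ gives $n\sum_k\mathbb E\,y_k^2\gtrsim K$. Thus the expected online cost is $\gtrsim nK$, while the expected offline cost is $O(n)$. Taking $C$ large proves the theorem. ∎
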